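# A Short Proof of the Excess Risk Bound for Post-hoc Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In *post-hoc learning to defer*, one freezes a base classifier and trains a rejector to choose which samples go to an expert. Narasimhan et al. showed that, for any classification calibrated surrogate, the excess deferral risk is controlled by the rejector's excess surrogate risk and the base classifier's excess error. Their proof reduces to the binary excess risk theorem of Bartlett et al., which carries most of the difficulty. We prove the bound directly from the definition of calibration. One compactness argument produces a *finite* list of scores, and the bound follows by comparing the rejector with the best score on that list. The proof uses no convex biconjugate, function inversion, Jensen's inequality, or exchange of infimum and expectation. It covers non-convex and discontinuous losses, and removes the upper and lower bounds on the deferral cost assumed in the original theorem.

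## 1 Introduction

A system that *learns to defer* (*L2D*) [5] may either label a sample itself or pay an expert to do so. Narasimhan et al. [7] proposed to build such systems in two stages. The first stage fits a base classifier. The second adds a deferral rule, either by thresholding probability estimates or by training a *rejector* with a binary surrogate loss $\phi$.

Their main guarantee [7, Theorem 4] concerns the trained rejector. It shows that the errors of the two stages contribute separately to the excess L2D risk, provided only that $\phi$ is classification calibrated. Such a loss need not be convex, monotone or continuous. To handle this generality, the proof converts the deferral costs into label probabilities and invokes the theory of Bartlett et al. [1].

We show that this theory can be bypassed. Intuitively, a rejector that makes costly decisions can be *repaired*: replacing its bad scores with entries from a fixed finite list lowers its surrogate risk. The possible reduction is at most the excess surrogate risk, and this limits the cost of the bad decisions. Our contributions are:

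(i) we give a self-contained proof of [7, Theorem 4], consisting of one finite subcover and one expectation (§4.1, Lemma 1, Theorem 2; the whole proof is in Appendices A.1 and A.2)

(ii) we obtain from the same proof a bound that depends only on $\phi$, and allows zero or unbounded deferral costs (Theorem 2)

(iii) we show that the method is quantitatively no weaker than the original proof (§4.3, Proposition 4, Corollary 5).

For completeness, we also give a short proof of the other excess risk bound in [7], which concerns threshold correction (§4.2).

## 2 Background and Notation

Our notation largely follows [7]. All functions are measurable, and $\mathbb{R}_+ = [0,\infty)$.

### 2.1 Multi-class Classification

Let $(x,y)$ have distribution $\mathbb{P}$ on $\mathcal{X}\times[L]$, and write $\eta_y(x)=\mathbb{P}(y\mid x)$. For a base classifier $h\colon\mathcal{X}\to[L]$, the conditional error and its smallest possible value are

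$$a(x)\doteq 1-\eta_{h(x)}(x),\qquad a^*(x)\doteq 1-\max_{y\in[L]}\eta_y(x).$$

Thus the misclassification risk is $R_{\rm err}(h)=\mathbb{E}[a]$, and its minimum is $R^*_{\rm err}=\mathbb{E}[a^*]$.

### 2.2 Learning to Defer (L2D) Problem

Consulting the expert costs $c_{\exp}(x,y)\ge0$, which we assume to be integrable. Put $b(x)\doteq\mathbb{E}_{y|x}[c_{\exp}(x,y)]$. A classifier $\bar h\colon\mathcal{X}\to[L]\cup\{\perp\}$ pays this cost when it outputs $\perp$, and the zero-one loss otherwise. Its expected payment is denoted $R_{\rm def}(\bar h)$. Choosing the cheapest of the $L+1$ actions at each $x$, as in Chow's rule [2], gives the minimum

$$R^*_{\rm def}=\mathbb{E}[\min(a^*,b)].$$

A rejector $r\colon\mathcal{X}\to\mathbb{R}$ defers when $r(x)>0$, so the pair $(h,r)$ has risk

$$R_{\rm def}(h,r)=\mathbb{E}\big[a\cdot\mathbf{1}(r\le0)+b\cdot\mathbf{1}(r>0)\big]. \tag{1}$$

The version in [7, Equation 13] charges nothing when $r(x)=0$, so upper bounds on (1) apply to it as well.

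### 2.3 Losses for Post-hoc Training

Fix $\phi\colon\mathbb{R}\to\mathbb{R}_+$. For numbers $a,b\ge0$, let

$$C_{a,b}(z)\doteq a\cdot\phi(z)+b\cdot\phi(-z).$$

**Partial surrogate risk.** The training objective of [7, Equation 15] and its excess are

$$R^\phi_{\rm def}(h,r)=\mathbb{E}_x\big[C_{a(x),b(x)}(r(x))\big],\qquad {\rm Reg}^\phi(h,r)\doteq R^\phi_{\rm def}(h,r)-\inf_{r'\colon\mathcal{X}\to\mathbb{R}}R^\phi_{\rm def}(h,r').$$

The infimum is finite, as $r'=0$ shows. We assume throughout that $R^\phi_{\rm def}(h,r)<\infty$, since there is otherwise nothing to bound.

**Classification calibration.** The loss $\phi$ is *classification calibrated* [1] if

$$(\forall a,b\ge0,\ a\ne b)\qquad \inf_{z\colon(a-b)z\le0}C_{a,b}(z)>\inf_{t\in\mathbb{R}}C_{a,b}(t). \tag{2}$$

The usual definition takes $a+b=1$, which is equivalent by scaling.

## 3 Structure of Existing Proofs

The proof in [7] assumes $c_{\exp}\in[c_{\min},c_{\max}]$ with $c_{\min}>0$. It divides both conditional risks by $a+b$, applies the binary theorem of [1], and undoes the division using the two cost bounds. One can avoid the division by working with cost-sensitive regret bounds, as developed by Steinwart [11] and Scott [8, 9]. In either case, the difficulty lies inside the cited bound.

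For a general calibrated loss, the standard proof of such a bound has four steps; see [1] or [8, §2.1].

(a) Establish continuity of the gap between the two infima in (2).

(b) Form the convex biconjugate of this gap, and prove that it is invertible.

(c) Apply Jensen's inequality to the biconjugate.

(d) Identify the optimal surrogate risk with the expectation of the pointwise infimum, which requires choosing near-minimisers measurably.

The later L2D results that we know of do not remove these steps for general $\phi$. For example, Mao et al. [6, Theorem 4] take a binary consistency bound as a hypothesis, while Soen et al. [10] work with strongly proper losses.

We keep only part of (a), namely lower semicontinuity of the *first* infimum in (2). Our pointwise bound is linear, which makes (b) and (c) unnecessary. It involves only finitely many competing scores, which makes (d) unnecessary.

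## 4 Direct Bounds for Post-hoc Learning to Defer

We now state the bounds for both post-hoc procedures. The proofs are in Appendix A.

### 4.1 Post-hoc Rejector Training

A score of the wrong sign wastes at most $|a-b|$. Up to a small allowance, this waste is bounded by the surrogate loss saved on switching to a score from a finite list.

**Lemma 1.** *Let $\phi$ be classification calibrated. For each $\varepsilon>0$, there are a finite set $T\subset\mathbb{R}$ and a constant $K_\varepsilon\ge1$ such that, whenever $a,b\ge0$ and $(a-b)z\le0$,*

$$|a-b|\le\varepsilon\cdot\min(a,b)+K_\varepsilon\cdot\Big(C_{a,b}(z)-\min_{t\in T\cup\{z\}}C_{a,b}(t)\Big). \tag{3}$$

Taking the expectation of (3) gives the main theorem.

**Theorem 2.** *Let $\phi$ be classification calibrated. There is a continuous, concave, strictly increasing $\Psi\colon\mathbb{R}_+\to\mathbb{R}_+$ with $\Psi(0)=0$, depending only on $\phi$, such that for every distribution, integrable cost $c_{\exp}\ge0$, base classifier $h$ and rejector $r$,*

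$$R_{\rm def}(h,r)-R^*_{\rm def}\le\Psi\big({\rm Reg}^\phi(h,r)\big)+R_{\rm err}(h)-R^*_{\rm err}.$$

The result of [7, Theorem 4] is the case where $c_{\exp}\in[c_{\min},c_{\max}]$ and $(h,r)$ is the trained pair. That statement does not explicitly require $\Psi$ to be continuous. We include continuity because it is needed to deduce consistency.

### 4.2 Post-hoc Threshold Correction

Now let $c_{\exp}(x,y)=c_0+\mathbf{1}(y\ne h_{\exp}(x))$ for an expert $h_{\exp}$ and a constant $c_0\ge0$. Write $e(x)\doteq\mathbb{P}(y\ne h_{\exp}(x)\mid x)$. Given estimates $\pi$ of $\eta$ and $\hat e$ of $e$, threshold correction uses the rule

$$\bar h(x)=\operatorname{argmax}_y\pi_y(x)\ \text{ if }\ 1-\max_y\pi_y(x)<c_0+\hat e(x);\qquad \bar h(x)=\perp\ \text{ otherwise.} \tag{4}$$

The classical plug-in argument [3, Chapter 2], applied to all $L+1$ actions together, gives the following.

**Theorem 3.** *For all $\pi\colon\mathcal{X}\to[0,1]^L$ and $\hat e\colon\mathcal{X}\to[0,1]$, the rule (4) satisfies*

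$$R_{\rm def}(\bar h)-R^*_{\rm def}\le\mathbb{E}_x\big[\|\eta(x)-\pi(x)\|_1\big]+\mathbb{E}_x\big[|e(x)-\hat e(x)|\big].$$

This implies [7, Theorem 2], in which the two terms carry the factors $c_{\max}\ge1$ and $2$.

### 4.3 Discussion and Extensions

**Relation to existing work.** Surrogate excess risk bounds go back to Zhang [12] and Bartlett et al. [1], and the latter already use concavity to study the infima in (2). Scott [9] gives such bounds for example-dependent costs, which is the problem a rejector faces once $h$ is fixed. The use of compactness to make calibration uniform is also established; see [11] and [8, §3]. The separation of the two stages' errors is from [7].

The closest argument in form is that of Frongillo and Waggoner [4]. They prove linear regret bounds for polyhedral losses, using the fact that finitely many predictions suffice to minimise such a loss. Our step is to keep the *scores* that witness a finite subcover. They yield both a linear inequality and a measurable competing rejector, for any calibrated loss, at the price of the allowance $\varepsilon\cdot\min(a,b)$.

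**Sharp constants.** The rest of this section is not needed for Theorem 2. Its purpose is to check that the shorter argument sacrifices no precision. The proof of Theorem 2 passes through the inequality

$$R_{\rm def}(h,r)\le(1+\varepsilon)\cdot\mathbb{E}[\min(a,b)]+K\cdot{\rm Reg}^\phi(h,r) \tag{5}$$

with $K=K_\varepsilon$. A slightly different cover gives the best $K$. For $u\ge0$, define

$$\Delta(u)\doteq\inf_{z\le0}C_{1+u,u}(z)-\inf_{t\in\mathbb{R}}C_{1+u,u}(t).$$

**Proposition 4.** *Let $\phi$ be classification calibrated and $\varepsilon>0$. The least $K\ge0$ for which (5) holds for all distributions, costs, $h$ and $r$ is*

$$K^*_\varepsilon=\sup_{0\le u\le1/\varepsilon}\frac{1-\varepsilon u}{\Delta(u)}<\infty.$$

The proof in [7] produces the function $s\mapsto(1+c_{\max})\cdot\zeta(s/c_{\min})$, where $\zeta$ is the inverse of the transform in [1], extended by the value $1$. This $\zeta$ is continuous, concave and non-decreasing. By its construction, it satisfies

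$$(\forall u\ge0)\qquad\frac{1}{1+2u}\le\zeta\Big(\frac{\Delta(u)}{1+2u}\Big). \tag{6}$$

**Corollary 5.** *Let $\phi$ be classification calibrated, and let $\zeta\colon\mathbb{R}_+\to\mathbb{R}_+$ be any continuous, concave, non-decreasing function satisfying (6). If $Z>0$ and $\mathbb{E}[a+b]\le Z$, then the inequality in Theorem 2 holds with $Z\cdot\zeta(s/Z)$ in place of $\Psi(s)$.*

Taking $Z=1+c_{\max}\ge c_{\min}$ gives a function no larger than the one produced in [7].

## 5 Results for Common Losses

We illustrate Proposition 4 by recovering the familiar linear and square-root rates.

**Hinge loss.** For $\phi(z)=\max(0,1-z)$, the infima defining $\Delta(u)$ are $1+2u$ and $2u$. Hence $K^*_\varepsilon=1$ for every $\varepsilon$, and we may take $\Psi(s)=s$.

**Logistic loss.** For $\phi(z)=\log(1+e^{-z})$, the ratio $\Delta(u)/(1+2u)$ is the Kullback–Leibler divergence of ${\rm Bernoulli}\big(\frac{1+u}{1+2u}\big)$ from ${\rm Bernoulli}\big(\frac12\big)$. Pinsker's inequality gives $\Delta(u)\ge1/(2+4u)$, so $K^*_\varepsilon\le2+1/\varepsilon$. Optimising over $\varepsilon$ gives $\Psi(s)=2\sqrt s+2s$, whatever the deferral costs.

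## 6 Discussion and Future Work

The guarantee for post-hoc rejector training follows from comparing the rejector with a repaired copy of itself. Like the original theorem, ours measures the excess surrogate risk against all measurable rejectors. A restricted class, such as linear functions of a frozen embedding, need not contain the repaired copy. It would be interesting to know whether approximate repairs give equally short proofs of class-dependent bounds such as those in [6].

## References

[1] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

[2] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1):41–46, 1970.

[3] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

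[4] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

[5] D. Madras, T. Pitassi, and R. Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. In *NeurIPS*, 2018.

[6] A. Mao, M. Mohri, and Y. Zhong. Predictor-rejector multi-class abstention: Theoretical analysis and algorithms. In *ALT*, 2024.

[7] H. Narasimhan, W. Jitkrittum, A. K. Menon, A. S. Rawat, and S. Kumar. Post-hoc estimators for learning to defer to an expert. In *NeurIPS*, 2022.

[8] C. Scott. Calibrated surrogate losses for classification with label-dependent costs. arXiv:1009.2718, 2010.

[9] C. Scott. Surrogate losses and regret bounds for cost-sensitive classification with example-dependent costs. In *ICML*, pages 153–160, 2011.

[10] A. Soen, R. Thobaben, J. Jaldén, and R. Nock. Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557, 2026.

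[11] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287, 2007.

[12] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1):56–85, 2004.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* The bracket in (3) is non-negative, so we may assume $|a-b|>\varepsilon\cdot\min(a,b)$. We will choose $T=-T$. The claim is then unchanged by scaling $(a,b)$, or by replacing $(a,b,z)$ with $(b,a,-z)$. It therefore suffices to treat

$$(a,b)=(1+u,u),\qquad u\in[0,1/\varepsilon],\qquad z\le0.$$

Let $G(u)\doteq\inf_{z'\le0}C_{1+u,u}(z')$. As an infimum of non-negative, non-decreasing affine functions of $u$, it is finite, concave and non-decreasing on $\mathbb{R}_+$. Concavity makes it continuous on $(0,\infty)$, and $G\ge G(0)$ makes it lower semicontinuous at $0$. Hence the sets

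$$U_{t,k}\doteq\{u\ge0\colon G(u)-C_{1+u,u}(t)>1/k\},\qquad t\in\mathbb{R},\ k\ge1,$$

are open in $\mathbb{R}_+$. They cover $\mathbb{R}_+$ by (2), so finitely many of them, say $U_{t_1,k_1},\dots,U_{t_n,k_n}$, cover $[0,1/\varepsilon]$.

Take $T=\{\pm t_1,\dots,\pm t_n\}$ and $K_\varepsilon=\max_i k_i$. Since $C_{1+u,u}(z)\ge G(u)$, the bracket in (3) exceeds $1/K_\varepsilon$. As $|a-b|=1$, this proves (3). $\square$

### A.2 Proof of Theorem 2

*Proof.* Fix $\varepsilon>0$, and take $T$ and $K_\varepsilon$ from Lemma 1. Let $r'(x)$ minimise $C_{a(x),b(x)}$ over $T\cup\{r(x)\}$, with ties broken in a fixed order. This is a choice among finitely many measurable candidates, so $r'$ is measurable.

At a given $x$, the integrand of (1) equals $\min(a,b)$ if $(a-b)r>0$, and is at most $\min(a,b)+|a-b|$ otherwise. Using $C_{a,b}(r')\le C_{a,b}(r)$ in the first case and (3) in the second, it is at most

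$$(1+\varepsilon)\cdot\min(a,b)+K_\varepsilon\cdot\big(C_{a,b}(r)-C_{a,b}(r')\big).$$

The last bracket has expectation $R^\phi_{\rm def}(h,r)-R^\phi_{\rm def}(h,r')\le{\rm Reg}^\phi(h,r)$. This proves (5) with $K=K_\varepsilon$.

Since $a^*\le a\le1$, we also have

$$(1+\varepsilon)\cdot\min(a,b)\le\min(a^*,b)+(a-a^*)+\varepsilon.$$

Substituting into (5) gives

$$R_{\rm def}(h,r)-R^*_{\rm def}\le\varepsilon+K_\varepsilon\cdot{\rm Reg}^\phi(h,r)+R_{\rm err}(h)-R^*_{\rm err}.$$

The claimed inequality thus holds with

$$\Psi(s)\doteq\inf_{\varepsilon>0}\,(\varepsilon+K_\varepsilon\cdot s),$$

which depends only on $\phi$. This function is finite and concave, hence continuous on $(0,\infty)$. It has $\Psi(0)=0$, and is continuous at $0$ because $0\le\Psi(s)\le\varepsilon+K_\varepsilon s$ for every $\varepsilon$. Finally, $K_\varepsilon\ge1$ gives $\Psi(s')\ge\Psi(s)+s'-s$ for $s'>s$, so $\Psi$ is strictly increasing. $\square$

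### A.3 Proof of Theorem 3

*Proof.* Fix $x$, and list the true and estimated costs of the $L+1$ actions:

$$q=(1-\eta_1,\dots,1-\eta_L,\ c_0+e),\qquad\hat q=(1-\pi_1,\dots,1-\pi_L,\ c_0+\hat e).$$

The rule (4) chooses an action $i$ that minimises $\hat q$. Let $j$ minimise $q$. If $i=j$, the excess cost is zero. Otherwise, $\hat q_i\le\hat q_j$ gives

$$q_i-q_j\le(q_i-\hat q_i)+(\hat q_j-q_j)\le\|q-\hat q\|_1=\|\eta-\pi\|_1+|e-\hat e|.$$

Take the expectation over $x$. $\square$

### A.4 Proof of Proposition 4

*Proof.* The cover in Appendix A.1 shows that $\Delta\ge1/K_\varepsilon$ on $[0,1/\varepsilon]$, so $0<K^*_\varepsilon<\infty$.

Fix $K>K^*_\varepsilon$. On this interval, $(1-\varepsilon u)/K\le(K^*_\varepsilon/K)\cdot\Delta(u)<\Delta(u)$. The open sets

$$\{u\ge0\colon G(u)-C_{1+u,u}(t)>(1-\varepsilon u)/K\},\qquad t\in\mathbb{R},$$

therefore cover it. Using them in Appendix A.1 makes the bracket in (3) at least $(1-\varepsilon u)/K$, which proves (3) with constant $K$. The derivation of (5) in Appendix A.2 does not need $K\ge1$, so (5) follows. Now let $K\downarrow K^*_\varepsilon$.

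Conversely, suppose that (5) always holds with some $K\ge0$. Fix $u\in[0,1/\varepsilon]$ and $z\le0$. Take a one-point instance space with $a=1$, $b=u/(1+u)$ and $r=z$. Multiplying (5) by $1+u$ gives

$$1-\varepsilon u\le K\cdot\Big(C_{1+u,u}(z)-\inf_tC_{1+u,u}(t)\Big).$$

Taking the infimum over $z\le0$ yields $1-\varepsilon u\le K\cdot\Delta(u)$. Thus $K\ge K^*_\varepsilon$. $\square$

### A.5 Proof of Corollary 5

*Proof.* Put $M=\mathbb{E}[\min(a,b)]$, $D=R_{\rm def}(h,r)-M$ and $s={\rm Reg}^\phi(h,r)$. Since $R_{\rm def}(h,r)\le\mathbb{E}[\max(a,b)]$, we have $D+2M\le Z$.

Let $v\mapsto\alpha+\beta v$ be an affine majorant of $\zeta$ with $\alpha>0$; necessarily $\beta\ge0$. We claim that $D\le\alpha Z+\beta s$. This is immediate if $\alpha\ge1$. If $\alpha<1$, then (6) gives

$$1\le\alpha\cdot(1+2u)+\beta\cdot\Delta(u),$$

so $K^*_\varepsilon\le\beta/(1-\alpha)$ for $\varepsilon=2\alpha/(1-\alpha)$. Proposition 4 now yields $(1-\alpha)D\le2\alpha M+\beta s$, and hence

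$$D\le\alpha\cdot(D+2M)+\beta s\le\alpha Z+\beta s.$$

Being continuous, concave and non-negative, $\zeta$ is the infimum of these majorants. Therefore $D\le Z\cdot\zeta(s/Z)$. Finally, $\min(a,b)\le\min(a^*,b)+a-a^*$ gives $M\le R^*_{\rm def}+R_{\rm err}(h)-R^*_{\rm err}$, and the result follows. $\square$
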